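# Optimal matrix-vector complexity of log-determinant estimation for Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a Gaussian process by marginal likelihood requires $\log\det(I+K)$ for a large positive semi-definite matrix $K$. Scalable methods estimate this quantity from products of $K$ with vectors. Their cost is a number of random probes multiplied by a number of Lanczos steps per probe. Existing lower bounds treat the two factors separately and leave open whether they have to multiply.

We prove a multiplicative lower bound for all adaptive randomized algorithms and match it up to absolute constants. For $n\times n$ matrices with $\|K\|\le\kappa$, additive error $\Delta\le\sqrt{n/\log n}$ takes $\Theta(\min\{n,\,n\sqrt\kappa/\Delta^2\})$ products. Relative error $\varepsilon$, uniformly in the dimension, takes $\Theta(\sqrt\kappa\log(1/\varepsilon)+\kappa^{1/4}/(\varepsilon\sqrt{\log\kappa}))$ products. We also determine the minimax error under polynomial eigenvalue decay of order at least two, which has an elbow at the effective dimension.

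## 1 Introduction

In Gaussian process (GP) regression, the kernel and the noise level are commonly selected through the marginal likelihood. Let $Y\in\mathbb R^n$ be the responses, $\sigma^2$ the noise variance and $K$ the kernel matrix divided by $\sigma^2$. Then

$$-2\log p(Y)=\sigma^{-2}Y^\top(I+K)^{-1}Y+L(K)+n\log(2\pi\sigma^2),\qquad L(K):=\log\det(I+K). \tag{1.1}$$

The first term needs one linear solve. The second depends on the whole spectrum, and computing it by factorization takes cubic time. Large scale implementations therefore estimate it from products $v\mapsto Kv$, see [GPB+18].

The standard estimators average quadratic forms $g^\top\log(I+K)g$ over random probes $g$. Each form is evaluated by a Chebyshev expansion or by Lanczos quadrature [HMS15, UCS17]. If $\|K\|\le\kappa$, additive error $\Delta\le\sqrt n$ is reached with $n/\Delta^2$ probes and $\sqrt\kappa$ steps per probe, up to logarithmic factors [CK22]. For relative error $\varepsilon$, Hutch++ [MMMW21] reduces the number of probes to $O(1/\varepsilon)$, giving about $\sqrt\kappa/\varepsilon$ products. Further savings come from preconditioning [WPH+22, CT26], cheaper deflation [PK23, CH23] and multilevel sampling [HT22].

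Much less is known about the limits of such savings. Lower bounds for trace estimation [MMMW21, WZZ22] account for a factor $1/\varepsilon$ but do not grow with $\kappa$. Lower bounds for linear systems and spectral sums [BHSW20, CDL+24, DEM26, Sha26] account for the polynomial degree but not for the number of probes. Together they give the maximum of the two factors. At $\varepsilon=\kappa^{-1/2}$, ignoring logarithms, this is $\kappa^{1/2}$, whereas Hutch++ uses $\kappa$ products. To our knowledge, no lower bound for the log-determinant has combined the two factors multiplicatively.

We prove such a bound, for query budgets up to a constant fraction of the dimension. It shows that the product of probes and degree is unavoidable for additive error, until it becomes cheaper to read the whole matrix. For relative error the optimal complexity is

$$\sqrt\kappa\,\log\frac1\varepsilon+\frac{\kappa^{1/4}}{\varepsilon\sqrt{\log\kappa}},$$

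so the correct exponent in the example above is $3/4$. The matching algorithm combines known ingredients, with a budget allocation that loses no logarithmic factors.

Our main contribution is the lower bound. It uses a matrix Kummer distribution in place of the customary Wishart distribution. We show that the information an algorithm gains about a shift of the spectrum is controlled by its small Ritz values, and that each small Ritz value costs about $\sqrt\kappa$ products.

Section 2 describes the query model and the estimator, and Section 3 defines the complexity measures. Section 4 states the general bounds, which Section 5 applies to three settings. Section 6 explains the lower bound. The proofs are in Appendices A–D.

**Notation.** We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The constants $c,C>0$ may change between occurrences and are absolute unless stated otherwise. The minimum of two numbers is denoted by $\wedge$. The eigenvalues of $K$ are $\lambda_1\ge\lambda_2\ge\dots$, and $\mathcal N_K(z):=\#\{j:\lambda_j\ge z\}$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\preceq$ denote the operator norm, the Frobenius norm and the Loewner order.

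## 2 Log-determinants from matrix-vector products

### 2.1 The class of algorithms

An *algorithm with $q$ products* knows the size of a real symmetric matrix $K\succeq0$. It chooses at most $q$ vectors $v_1,v_2,\dots$, observes each $Kv_i$ exactly, and returns a number $\widehat L$. Every choice may be an arbitrary measurable function of the earlier responses and of an independent random seed. All other computation is free. In particular, $n$ products determine an $n\times n$ matrix and hence $L(K)$.

### 2.2 A preconditioned multilevel estimator

We use polynomial approximations whose error vanishes linearly at zero, so that tiny eigenvalues do not introduce a dependence on the dimension.

**Lemma 2.1 (Polynomial approximation).** *For every $s\ge1$ and integer $D\ge1$, there is a polynomial $P_{D,s}$ of degree at most $D$ such that*

$$|\log(1+x)-P_{D,s}(x)|\le16\,(x\wedge1)\,(s/D)^{1/4}e^{-D/s},\qquad 0\le x\le s^2 .$$

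An explicit construction is given in Appendix B. The estimator first splits off a low-rank preconditioner, as in [WPH+22, CT26]. It then spreads its probes over several polynomial degrees, following the multilevel idea of [HT22].

> **Algorithm 1.** *Input:* an integer $r\ge1$ and a bound $\kappa\in[1,\infty]$ on $\|K\|$. If $n\le4r$, compute $L(K)$ exactly. Otherwise proceed as follows, with all random vectors and matrices independent standard Gaussian.
>
> 1. Draw $\Gamma\in\mathbb R^{n\times4r}$ and form $\widehat K=K\Gamma(\Gamma^\top K\Gamma)^+\Gamma^\top K$. Define $M=(I+\widehat K)^{-1/2}(K-\widehat K)(I+\widehat K)^{-1/2}$.
> 2. Draw $g$. Set $\theta=(10^4g^\top M^rg)^{1/r}$ and $\hat s=\sqrt{1+(\kappa\wedge\theta)}$.
> 3. For $0\le l\le\lfloor\log_2r\rfloor$, set
> $$D_l=2^l,\qquad \pi_l=(D_l/\hat s)^{1/4}e^{-D_l/(2\hat s)},\qquad N_l=\lceil r\pi_l/D_l\rceil .$$
> Put $\varphi_0=P_{1,\hat s}$ and $\varphi_l=P_{D_l,\hat s}-P_{D_{l-1},\hat s}$ for $l\ge1$.
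> 4. Return $\widehat L=L(\widehat K)+\sum_lN_l^{-1}\sum_{i\le N_l}g_{l,i}^\top\varphi_l(M)g_{l,i}$.

After the first step, a product with $M$ costs one product with $K$. Since $\sum_l\pi_l\le C$ for every $\hat s$, the algorithm always uses at most $Cr$ products.

## 3 Minimax query complexity

For a class $\mathcal C$ of matrices, let $\Delta_q(\mathcal C)$ be the infimum of all $\Delta$ for which some algorithm with $q$ products satisfies

$$\mathbb P\{|\widehat L-L(K)|\le\Delta\}\ge2/3\qquad\text{for all }K\in\mathcal C. \tag{3.1}$$

Let $Q_{\rm abs}(n,\kappa,\Delta)$ be the least $q$ for which (3.1) can be achieved on all $n\times n$ matrices with $0\preceq K\preceq\kappa I$. Define $Q_{\rm rel}(\kappa,\varepsilon)$ in the same way, with $\Delta$ replaced by $\varepsilon L(K)$ and with matrices of all sizes allowed. Padding a matrix with zeros changes neither $L(K)$ nor the cost of simulating a product. Lower bounds therefore pass to all larger dimensions.

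Earlier degree lower bounds for spectral sums rest on the following reduction.

**Proposition 3.1 (Block Krylov reduction, [CDL+24]; see also [DEM26, Theorem A.5]).** *Let $K=O\Lambda O^\top\in\mathbb R^{n\times n}$, with $\Lambda$ diagonal and $O$ Haar orthogonal, and let $q^2<n$. Let $g_1,\dots,g_q$ be independent standard Gaussian vectors. The transcript of any deterministic algorithm with $q$ products can be simulated in distribution from $(K^ig_j)_{0\le i\le q+1,\,j\le q}$, by a procedure that does not depend on $\Lambda$.*

We use this only for the term $\sqrt\kappa\log(1/\varepsilon)$. The reduction grants the algorithm $q$ probes of depth $q$, so it discards the trade-off between probes and depth. It also excludes budgets proportional to the dimension.

## 4 Main results

The hard instances have about $k$ eigenvalues of order one and about $h$ much larger eigenvalues, which extend up to order $s^2$. We impose the following relation between these parameters.

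**(A1) (Scales):** The real number $s\ge1$ and the integers $h,k$ satisfy $\max\{s,h_0\}\le h\le k\le sh$, where $h_0$ is a sufficiently large absolute constant.

For a sufficiently large absolute constant $C_0\ge1$, let $\mathcal S(s,h,k)$ be the set of real positive semi-definite $6k\times6k$ matrices with

$$\|K\|\le C_0s^2\qquad\text{and}\qquad\mathcal N_K(z)\le C_0\big(h+k/\sqrt z\big)\quad\text{for all }z>0. \tag{4.1}$$

**Theorem 4.1 (Product lower bound).** *Assume (Scales), and let $1\le q\le h/8$ and $0<t\le1$. For every algorithm with $q$ products there is $K\in\mathcal S(s,h,k)$ such that, on input $tK$,*

$$\mathbb P\Big\{|\widehat L-L(tK)|\ge c\,t\sqrt{ks/q}\Big\}\ge0.45 .$$

The quantity $\sqrt{ks/q}$ is the Monte Carlo error of $q/s$ probes applied to $k$ eigenvalues of order one. In this sense every algorithm pays $s$ products per probe.

To state the upper bound, put

$$\tau_r:=\frac1r\sum_{j>r}\lambda_j,\qquad s_r:=\sqrt{1+(\kappa\wedge\tau_r)},\qquad S_p:=\sum_j(\lambda_j\wedge\tau_r\wedge1)^p,\quad p=1,2 .$$

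**Theorem 4.2 (Error of the multilevel estimator).** *Let $0\preceq K\preceq\kappa I$ and $r\ge s_r$. With probability at least $2/3$, Algorithm 1 satisfies*

$$|\widehat L-L(K)|\le C\sqrt{s_rS_2/r}+CS_1e^{-cr/s_r}.$$

**Remark 4.3 (Scope).** Both theorems concern exact arithmetic and constant success probability. The lower bound applies when $K$ is accessed only through products. It does not restrict methods that use the design points or the formula of a particular kernel.

## 5 Examples

### 5.1 Bounded condition number

The assumption $0\preceq K\preceq\kappa I$ places the spectrum of $I+K$ in $[1,1+\kappa]$. After rescaling, this is the usual setting of a positive definite matrix with known spectral bounds.

**Corollary 5.1 (Additive error).** *There is an absolute constant $n_0$ such that, for $n\ge n_0$, $\kappa\ge1$ and $0<\Delta\le\sqrt{n/\log n}$,*

$$Q_{\rm abs}(n,\kappa,\Delta)\asymp\min\Big\{n,\ \frac{n\sqrt\kappa}{\Delta^2}\Big\}.$$

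Within this range, even an error as large as $\kappa^{1/4}$ requires a constant fraction of the products needed to read the matrix.

**Corollary 5.2 (Relative error).** *There is an absolute constant $\varepsilon_0>0$ such that, for $\kappa\ge2$ and $0<\varepsilon\le\varepsilon_0$,*

$$Q_{\rm rel}(\kappa,\varepsilon)\asymp\sqrt\kappa\,\log\frac1\varepsilon+\frac{\kappa^{1/4}}{\varepsilon\sqrt{\log\kappa}} .$$

The fourth root reflects an asymmetry exploited in [PK23, CH23]: deflating one direction is much cheaper than evaluating one probe. The corollary determines how much can be gained from this asymmetry or by any other means.

### 5.2 Polynomial eigenvalue decay

For an integer $d\ge2$ and $\beta>1$, let $\mathcal P(d,\beta)$ consist of the positive semi-definite matrices of any size with $\lambda_j\le(d/j)^\beta$ for all $j$. The parameter $d$ plays the role of the effective dimension.

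**Corollary 5.3 (Polynomial decay).** *Let $\beta\ge2$ and $q\ge C(d^\beta\log^2d)^{1/(\beta+2)}$. With all constants depending only on $\beta$,*

$$\Delta_q(\mathcal P(d,\beta))\asymp\begin{cases}(d/q)^{(\beta+2)/4},&q\le d,\\[2pt](d/q)^{\beta},&q>d.\end{cases}$$

**Remark 5.4 (Kernel matrices).** The upper bound uses only the tail sums of the eigenvalues at $r$ and at $d$. Under an i.i.d. design, the expected tail sums are at most $n/\sigma^2$ times those of the kernel operator [SWCK05]. If the operator eigenvalues are $O(j^{-\beta})$, Markov's inequality therefore gives the same upper rate with $d\asymp(n/\sigma^2)^{1/\beta}$. The upper bound also holds for $1<\beta<2$, but we do not prove that its first regime is optimal there.

The three corollaries are proved in Appendix C.

## 6 Technical analysis

We work with complex Hermitian matrices and pass to real ones at the end. Assumption (Scales) and $1\le q\le h/8$ are in force throughout this section.

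### 6.1 A two-scale ensemble

A Wishart matrix with condition number $s^2$ has only about a fraction $1/s$ of its eigenvalues at the smallest scale. We need a constant fraction. Let $A$ therefore have the following density on the positive definite Hermitian $n\times n$ matrices:

$$p_n(A)\propto\det(A)^{k}\det(I+A)^{-3k}e^{-\gamma\operatorname{tr}A},\qquad\gamma:=h/s^2 . \tag{6.1}$$

This is a complex version of the matrix Kummer-gamma distribution [NC01]. The exponents and $\gamma$ stay fixed when $n$ varies. Put $F_n:=\mathbb E\operatorname{tr}A^{-2}$.

**Proposition 6.1 (Spectrum of the ensemble).**

*(i) For $k<n\le k+3h$, we have $|F_n-3k|\le Ch/s$.*

*(ii) For $k<n\le k+2h$, with probability at least $1-10^{-4}$,*

$$\|A\|\le40s^2,\qquad\operatorname{tr}(I+A)^{-1}\ge k/4,\qquad\mathcal N_A(z)\le C(h+k/\sqrt z)\ \text{ for all }z>0 .$$

Part (i) says that adding dimensions has little effect on the bottom of the spectrum. Along the dimensions $k+h+iq$, $0\le i\le\lfloor h/q\rfloor$, the increments of $F$ sum to at most $Ch/s$. Hence we can fix a dimension $n$, independent of the algorithm, such that

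$$k+h+q\le n\le k+2h\qquad\text{and}\qquad F_n-F_{n-q}\le Cq/s . \tag{6.2}$$

### 6.2 Conditioning on adaptive queries

Fix a deterministic algorithm that makes $q$ complex queries to a Hermitian matrix $H$. The next lemma is a density version of the successive rotation argument in [SER18, BHSW20].

**Lemma 6.2 (Adaptive coordinates).** *There is a Lebesgue measure preserving bijection $H\mapsto(\omega,B)$, with $\omega$ in a Euclidean space and $B$ Hermitian of size $n-q$, such that*

$$H=\Omega\begin{pmatrix}T&R^*\\R&B\end{pmatrix}\Omega^* .$$

*The unitary matrix $\Omega$, the blocks $T$ and $R$, and the output of the algorithm are functions of $\omega$ alone.*

Let $H=A+xI$ with $A\sim p_n$, and define

$$T_x:=T-xI,\qquad W:=B-xI-RT_x^{-1}R^*,\qquad G_x:=I+R\,\psi(T_x)R^*,\qquad\psi(y):=\frac1y-\frac1{1+y}.$$

The Schur complements of $A$ and $I+A$ are $W$ and $W+G_x$, respectively. For fixed $\omega$, the map $B\mapsto W$ is a translation. Thus $(\omega,W)$ has density

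$$f_x(\omega,W)\propto\frac{\det(T_x)^k\det(W)^k}{\det(I+T_x)^{3k}\det(W+G_x)^{3k}}\exp\Big(-\gamma\big[\operatorname{tr}T_x+\operatorname{tr}RT_x^{-1}R^*+\operatorname{tr}W\big]\Big) \tag{6.3}$$

on $\{T_x\succ0,\ W\succ0\}$. The normalizing constant does not depend on $x$.

In the Wishart case, $W$ would be independent of $\omega$. Here it is not. However, after normalization by $G_x$, conditioning on $\omega$ can only push its eigenvalues down. This yields a bound on the eigenvalues of $T_x$, which are the Ritz values of $A$ on the query space.

**Proposition 6.3 (Few small Ritz values).** *For every $x$, under $f_x$,*

$$\mathbb E\operatorname{tr}T_x^{-2}\le F_n-F_{n-q}\le Cq/s .$$

The same trace bounds the concavity of $x\mapsto\log f_x$. We can therefore couple two shifted inputs so that both $\omega$ and $W$ agree.

**Proposition 6.4 (Ordered coupling).** *Let $\delta:=c_0\sqrt{s/(kq)}$ for a sufficiently small absolute constant $c_0\le1/2$. There is a coupling of $A\sim p_n$ and $A'\sim p_n$ such that the following holds with probability at least $0.95$. The algorithm returns the same output on $H=A$ and on $H'=A'+2\delta I$, and*

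$$H'\succeq H+2\delta\,\Pi$$

*for an orthogonal projection $\Pi$ of rank $n-q$.*

Since the coupled matrices are ordered, their log-determinants can be compared directly. No concentration inequality for $L(A)$ is needed.

## Appendix A: Proofs of main results

**Proof of Proposition 6.3** (Few small Ritz values). We write $T,G$ for $T_x,G_x$.

**Step 1: Splitting the inverse.** Block inversion gives

$$\Omega^*A^{-1}\Omega=\begin{pmatrix}T^{-1}&0\\0&0\end{pmatrix}+ZW^{-1}Z^*,\qquad Z:=\begin{pmatrix}-T^{-1}R^*\\I\end{pmatrix}.$$

Both summands are positive semi-definite. Moreover, $Z^*Z=I+RT^{-2}R^*\succeq G$, because $\psi(y)\le y^{-2}$. With $U:=G^{-1/2}WG^{-1/2}$, it follows that

$$\operatorname{tr}A^{-2}\ge\operatorname{tr}T^{-2}+\operatorname{tr}\big[(W^{-1/2}Z^*ZW^{-1/2})^2\big]\ge\operatorname{tr}T^{-2}+\operatorname{tr}U^{-2}. \tag{A.1}$$

**Step 2: Conditional law.** By (6.3), the density of $U$ given $\omega$ is proportional to

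$$p_{n-q}(U)\exp\big(-\gamma\operatorname{tr}[(G-I)U]\big).$$

The ordered eigenvalues $u_1<\dots<u_{n-q}$ of $U$ therefore have density proportional to $\rho(u)\chi(u)$, where

$$\rho(u)\propto\prod_{i<j}(u_j-u_i)_+^2\prod_iw(u_i),\qquad w(y):=y^k(1+y)^{-3k}e^{-\gamma y},\quad y>0,$$

is the eigenvalue density under $p_{n-q}$, and

$$\chi(u):=\int\exp\big(-\gamma\operatorname{tr}[(G-I)O\operatorname{diag}(u)O^*]\big)\,dO .$$

The integral is over Haar unitary matrices. As $G\succeq I$, the function $\chi$ is positive, bounded and non-increasing in each coordinate.

**Step 3: Correlation inequality.** Suppose a density satisfies $\rho(u\vee v)\rho(u\wedge v)\ge\rho(u)\rho(v)$, with coordinatewise maximum and minimum. The continuous FKG inequality [KR80] states that any two coordinatewise non-increasing functions are then non-negatively correlated, whenever the expectations exist.

Our $\rho$ has this property. Each factor $(u_j-u_i)_+^2$ has it, being a log-concave function of a difference, and products preserve it. For Wishart eigenvalues this positive dependence goes back to [DH78]. Applying the inequality to $\chi$ and $\sum_iu_i^{-2}$ gives

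$$\mathbb E[\operatorname{tr}U^{-2}\mid\omega]\ge F_{n-q}.$$

Take expectations in (A.1) and use (6.2). ∎

**Proof of Proposition 6.4** (Ordered coupling).

**Step 1: Curvature.** Fix $(\omega,W)$ and put $\ell(x):=\log f_x(\omega,W)$. Where $T_x\succ0$, differentiation of (6.3) gives

$$\begin{aligned}-\ell''(x)={}&k\operatorname{tr}T_x^{-2}-3k\operatorname{tr}(I+T_x)^{-2}+2\gamma\operatorname{tr}RT_x^{-3}R^*\\&+3k\operatorname{tr}\big[(W+G_x)^{-1}G_x''\big]-3k\operatorname{tr}\big[((W+G_x)^{-1}G_x')^2\big].\end{aligned}$$

The two subtracted traces are non-negative. We have $G_x''=R\psi''(T_x)R^*$ and $0\le\psi''(y)\le6\psi(y)/y^2$. Writing $X:=R\psi(T_x)^{1/2}$, so that $G_x=I+XX^*$, we obtain

$$\operatorname{tr}\big[(W+G_x)^{-1}G_x''\big]\le6\operatorname{tr}\big[X^*(I+XX^*)^{-1}X\,T_x^{-2}\big]\le6\operatorname{tr}T_x^{-2}.$$

Consequently,

$$-\ell''(x)\le19k\operatorname{tr}T_x^{-2}+2\gamma\operatorname{tr}RT_x^{-3}R^* . \tag{A.2}$$

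**Step 2: Hellinger affinity.** Draw $(\omega,W)$ from the midpoint density $f_\delta$, and let $A$ be the corresponding unshifted matrix. With $\eta:=10^{-6}$, consider the event

$$\mathcal E:=\big\{\|A\|\le40s^2,\ \ \delta^2k\operatorname{tr}T_\delta^{-2}\le\eta\big\}.$$

By Propositions 6.1 and 6.3 and Markov's inequality,

$$\mathbb P(\mathcal E^c)\le10^{-4}+Cc_0^2/\eta\le2\cdot10^{-4}$$

for small $c_0$.

On $\mathcal E$ we have $T_\delta\succeq2\delta I$, and so $T_x\succeq T_\delta/2$ for $x\in[0,2\delta]$. These matrices commute. Furthermore, $RT_\delta^{-1}R^*$ is dominated by the lower right block of $\Omega^*A\Omega$, which implies

$$\operatorname{tr}RT_\delta^{-3}R^*\le\|A\|\operatorname{tr}T_\delta^{-2}.$$

Since $\gamma\|A\|\le40h\le40k$, inequality (A.2) yields

$$-\ell''(x)\le(76k+16\gamma\|A\|)\operatorname{tr}T_\delta^{-2}\le716\,\eta/\delta^2,\qquad0\le x\le2\delta .$$

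Thus $\frac12(\ell(0)+\ell(2\delta))-\ell(\delta)\ge-358\eta$ on $\mathcal E$, and

$$\int\sqrt{f_0f_{2\delta}}\ \ge\ e^{-358\eta}\int_{\mathcal E}f_\delta\ \ge\ 0.999 .$$

The total variation distance between $f_0$ and $f_{2\delta}$ is therefore at most $\sqrt{1-0.999^2}<0.05$.

**Step 3: Ordering.** Take a maximal coupling of these two densities and reconstruct $H$ and $H'$. When the two pairs $(\omega,W)$ coincide, so do $\Omega,T,R$ and the outputs. The remaining blocks satisfy

$$B'-B=2\delta I+R\big((T-2\delta I)^{-1}-T^{-1}\big)R^*\succeq2\delta I .$$

Let $\Pi$ project onto the span of the last $n-q$ columns of $\Omega$. ∎

**Proof of Theorem 4.1** (Product lower bound).

**Step 1: Passing to real matrices.** A Hermitian matrix on $\mathbb C^n$ is a real symmetric matrix on $\mathbb R^{2n}$ with every eigenvalue repeated twice. One real product is simulated by one complex product. Since $2n\le6k$, we may pad this matrix with zeros to size $6k$. Denote the result by $H_{\mathbb R}$.

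Fix the random seed of the given algorithm. Running it on $tH_{\mathbb R}$ defines a deterministic algorithm with $q$ queries to $H$, to which we apply Proposition 6.4. With probability at least $0.9$, the coupling succeeds and both $A$ and $A'$ satisfy Proposition 6.1(ii). As $s\le k$, we have $2\delta\le1$. Hence on this event both $H_{\mathbb R}$ and $H'_{\mathbb R}$ satisfy (4.1), provided $C_0$ is large enough.

**Step 2: Separation.** On the same event, monotonicity of $L$ and the inequality $\log(1+y)\ge y/2$ on $[0,1]$ give

$$\begin{aligned}L(tH')-L(tH)&\ge\log\det\big(I+2t\delta\,\Pi(I+tH)^{-1}\Pi\big)\\&\ge t\delta\big(\operatorname{tr}(I+H)^{-1}-q\big)\ \ge\ t\delta k/8 .\end{aligned}$$

The real embedding doubles this gap. The common output therefore has error at least $t\delta k/8=(c_0/8)\,t\sqrt{ks/q}$ on one of the two inputs.

**Step 3: Averaging.** The marginal laws of $H$ and $H'$ do not depend on the seed. Averaging over the seed, we find that under one of these two laws, with probability at least $0.45$, the embedded matrix belongs to $\mathcal S(s,h,k)$ and the stated error occurs. Some fixed member of $\mathcal S(s,h,k)$ then has error probability at least $0.45$. ∎

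**Proof of Theorem 4.2** (Error of the multilevel estimator). We may assume $n>4r$.

**Step 1: Preconditioning.** We have $K-\widehat K=K^{1/2}(I-P)K^{1/2}$, where $P$ projects onto the range of $K^{1/2}\Gamma$. Theorems 10.5 and 10.6 of [HMT11], with target rank and oversampling both equal to $2r$, state that

$$\mathbb E\|(I-P)K^{1/2}\|_F\le\Big(1+\frac{2r}{2r-1}\Big)^{1/2}\Big(\sum_{j>2r}\lambda_j\Big)^{1/2},$$

$$\mathbb E\|(I-P)K^{1/2}\|\le\Big(1+\sqrt{\frac{2r}{2r-1}}\Big)\lambda_{2r+1}^{1/2}+\frac e{\sqrt r}\Big(\sum_{j>2r}\lambda_j\Big)^{1/2}.$$

Note that $\lambda_{2r+1}\le\tau_r$ and $\lambda_j(M)\le\lambda_j(K-\widehat K)\le\lambda_j$. By Markov's inequality, with probability at least $0.9$,

$$\lambda_j(M)\le\lambda_j\wedge C\tau_r\quad\text{for all }j,\qquad\operatorname{tr}M\le Cr\tau_r . \tag{A.3}$$

The definition of $M$ also gives $L(K)=L(\widehat K)+L(M)$.

**Step 2: Norm estimate.** With probability at least $0.99$, the squared component of $g$ along a top eigenvector of $M$ is at least $10^{-4}$. In that case $\theta\ge\|M\|$. With probability at least $0.99$,

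$$g^\top M^rg\le100\operatorname{tr}M^r\le100\,r(C\tau_r)^r ,$$

and then $\theta\lesssim\tau_r$. On these events, $\|M\|\le\hat s^2$ and $\hat s\le Cs_r$.

**Step 3: Bias and variance.** Condition on the first two steps. Lemma 2.1 implies that, on $[0,\hat s^2]$,

$$|\varphi_l(x)|\le C(x\wedge1)(\hat s/D_l)^{1/4}e^{-D_l/(2\hat s)}=C(x\wedge1)\,\pi_l\sqrt{\hat s/D_l}.$$

For $l=0$ we also used $\log(1+x)\le C(x\wedge1)\hat s^{1/4}$. By (A.3),

$$\operatorname{Var}\widehat L=\sum_l\frac{2\|\varphi_l(M)\|_F^2}{N_l}\lesssim\frac{\hat sS_2}r\sum_l\pi_l\lesssim\frac{s_rS_2}r .$$

The polynomials $\varphi_l$ sum to $P_{D,\hat s}$ for some $D>r/2$. Since $\hat s\le Cs_r\le Cr$, Lemma 2.1 bounds the bias by $CS_1e^{-cr/s_r}$. Chebyshev's inequality, with failure probability $0.1$, completes the proof. ∎

## Appendix B: Auxiliary results

**Proof of Lemma 2.1** (Polynomial approximation). We start from

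$$\log(1+x)=\int_1^\infty\frac x{y(x+y)}\,dy . \tag{B.1}$$

With $\mathcal T_D$ the Chebyshev polynomial of degree $D$, define

$$P_{D,s}(x):=\int_1^\infty\frac x{y(x+y)}\Big(1-\frac{\mathcal T_D(1-2x/s^2)}{\mathcal T_D(1+2y/s^2)}\Big)dy .$$

The bracket vanishes at $x=-y$. Each integrand, and hence the integral, is therefore a polynomial in $x$ of degree at most $D$.

For $y\ge1$, the denominator $\mathcal T_D(1+2y/s^2)$ is at least $D^2y/s^2$ by convexity. It is also at least $\cosh(2D\operatorname{arsinh}(1/s))\ge\frac12e^{1.7D/s}$. The geometric mean of these bounds, with weights $1/8$ and $7/8$, is at least $\frac12(D^2y/s^2)^{1/8}e^{D/s}$. The claim follows from $|\mathcal T_D|\le1$ on $[-1,1]$, $x/(x+y)\le x\wedge1$ and $\int_1^\infty y^{-9/8}dy=8$. ∎

**Proof of Lemma 6.2** (Adaptive coordinates). We may assume that there are exactly $q$ queries and that they are orthonormal, since the response on the span of earlier queries is already known. Start with $\Omega_0=I$ and $B_0=H$.

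Suppose that the unitary matrix $\Omega_{i-1}$ has first columns $v_1,\dots,v_{i-1}$. Suppose also that $\Omega_{i-1}$ and the first $i-1$ columns of $\Omega_{i-1}^*H\Omega_{i-1}$ are functions of $\omega_1,\dots,\omega_{i-1}$. Let $B_{i-1}$ be the remaining lower right block.

The next query $v_i$ is a function of the same variables. Choose a unitary $O_i$, measurably in these variables, such that $\Omega_i:=\Omega_{i-1}(I\oplus O_i)$ has $i$-th column $v_i$. Let $\omega_i$ be the first column of $O_i^*B_{i-1}O_i$, and let $B_i$ be its lower right block. This continues the induction.

For fixed $\omega_1,\dots,\omega_{i-1}$, the map $B_{i-1}\mapsto(\omega_i,B_i)$ is a volume preserving linear bijection. By Fubini's theorem, the composition $H\mapsto(\omega_1,\dots,\omega_q,B_q)$ preserves Lebesgue measure. ∎

**Proof of Proposition 6.1** (Spectrum of the ensemble). The unordered eigenvalues have density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_iw(\lambda_i)$, where $w(y)=y^k(1+y)^{-3k}e^{-\gamma y}$. Let $e_0,e_1,\dots$ be the orthonormal polynomials for $w$. The standard determinantal formulas for such ensembles [Dei99, Chapter 5] give, for $f\ge0$,

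$$\mathbb E\operatorname{tr}f(A)=\sum_{j<n}\int fe_j^2w,\qquad\operatorname{Var}\operatorname{tr}f(A)\le\mathbb E\operatorname{tr}[f(A)^2]. \tag{B.2}$$

Integration by parts in each eigenvalue gives the loop equation, as used in [Joh98]:

$$\mathbb E\sum_{i,j}\frac{\phi(\lambda_i)-\phi(\lambda_j)}{\lambda_i-\lambda_j}=\mathbb E\sum_i\phi(\lambda_i)\Big(\gamma-\frac k{\lambda_i}+\frac{3k}{1+\lambda_i}\Big). \tag{B.3}$$

The diagonal terms on the left are $\phi'(\lambda_i)$. For the functions used below, all boundary terms vanish because $k\ge2$.

Let $k<n\le k+3h$, so that $n\le4k$, and put

$$m:=\mathbb E\operatorname{tr}(I+A)^{-1},\qquad\mu:=\mathbb E\operatorname{tr}A^{-1},\qquad\xi:=3km-k^2 .$$

**Step 1: Locating $m$.** For $z>0$, let $u(z):=\sum_iz/(\lambda_i+z)$ and $\bar u(z):=\mathbb Eu(z)$. Apply (B.3) with $\phi(y)=zy/(y+z)$. Its left side is $\mathbb Eu(z)^2$. Using

$$\frac{zy}{(y+z)(y+1)}=\frac z{y+z}-\frac1{y+1}+\frac y{(y+z)(y+1)}$$

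and completing the square, we find

$$\xi+\mathbb E(u(z)-k)^2=\gamma z\,(n-\bar u(z))+3k\,\mathbb E\sum_i\frac{\lambda_i}{(\lambda_i+z)(\lambda_i+1)} . \tag{B.4}$$

The right side is non-negative. The function $\bar u$ increases continuously from $0$ to $n$, so $\bar u(z)=k$ for some $z$. At that point, (B.2) gives $\operatorname{Var}u(z)\le k$. Hence $\xi\ge-k$.

For the opposite direction, the last term in (B.4) is at most $12k^2/z$. Also,

$$\gamma z(n-\bar u)\le3h\gamma z+\tfrac12(\gamma z)^2+\tfrac12(\bar u-k)^2 .$$

For every $z>0$, this yields

$$\xi+\tfrac12(\bar u(z)-k)^2\le3h\gamma z+\tfrac12(\gamma z)^2+12k^2/z . \tag{B.5}$$

Choose $z=ks/h$, for which $\gamma z=k/s\le h$. Since $h\ge s$, the two bounds on $\xi$ combine to

$$|\xi|\le16hk/s\le16h^2 . \tag{B.6}$$

**Step 2: Inverse moments.** The choices $\phi=1$ and $\phi(y)=1/y$ in (B.3) give

$$k\mu=3km+\gamma n,\qquad kF_n=\mu^2+\operatorname{Var}(\operatorname{tr}A^{-1})+\gamma\mu+3k(\mu-m).$$

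By (B.6), $m=k/3+O(h/s)$ and $\mu=k+O(h/s)$. Since $1\le h/s\le k$, it follows that

$$kF_n-\operatorname{Var}(\operatorname{tr}A^{-1})=3k^2+O(kh/s).$$

The variance lies in $[0,F_n]$ by (B.2). Thus $F_n=3k+O(h/s)$, which is (i).

**Step 3: Largest eigenvalue.** Taking $\phi(y)=y$ in (B.3) gives

$$\gamma\,\mathbb E\operatorname{tr}A=(n-k)^2+\xi\le25h^2 .$$

Put $\alpha_j:=\int ye_j^2w$ and $b_j:=(\int y^2e_j^2w)^{1/2}$, so that $0<\alpha_j\le b_j$. The preceding bound in dimension $k+3h$ says that $\sum_{i<k+3h}\alpha_i\le25h^2/\gamma$.

The zeros of $e_j$ sum to $\sum_{i<j}\alpha_i$. Comparing leading coefficients therefore gives

$$\int y^2e_j'e_jw=j\alpha_j+\sum_{i<j}\alpha_i .$$

Now expand $\int(y^2e_j^2w)'=0$ and use $y^2/(1+y)\ge y-1$. We obtain

$$\gamma b_j^2\le2(j+1-k)\alpha_j+2\sum_{i<j}\alpha_i+3k .$$

For $j<k+3h$, using $k\gamma\le h^2$, this implies $(\gamma b_j)^2\le6h\,\gamma b_j+53h^2$. Hence $b_j\le11h/\gamma=11s^2$.

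Let $J$ be the tridiagonal matrix of multiplication by $y$ in the basis $(e_j)$. Its $j$-th row has Euclidean norm $b_j$, and thus absolute sum at most $20s^2$ for $j<k+3h$. From now on let $n\le k+2h$. Only these rows enter $(J^h)_{jj}$ for $j<n$, so

$$\mathbb E\operatorname{tr}A^h=\sum_{j<n}(J^h)_{jj}\le n(20s^2)^h .$$

As $n\le3k\le3h^2$, Markov's inequality gives $\mathbb P\{\|A\|>40s^2\}\le3h^22^{-h}$.

**Step 4: Counting eigenvalues.** Step 1 gives $m\ge(k-1)/3$. By (B.2) and Chebyshev's inequality, $\operatorname{tr}(I+A)^{-1}\ge k/4$ with probability $1-O(1/k)$.

For $1\le z\le40s^2$ we have $\gamma z\le40h$. Then (B.5) and $\xi\ge-k\ge-h^2$ imply

$$\mathbb E(n-u(z))\le C_1(h+k/\sqrt z)$$

for an absolute constant $C_1\ge1$. The variable $n-u(z)=\sum_i\lambda_i/(\lambda_i+z)$ has variance at most its mean, by (B.2). It therefore exceeds twice the displayed bound with probability at most $1/h$. Moreover, $\mathcal N_A(z)\le2(n-u(z))$.

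A union bound over the $O(\log h)$ powers of two in $[1,40s^2]$, together with monotonicity, gives the counting bound on this interval. For $z<1$ it follows from $n\le3k$, and for $z>40s^2$ from Step 3. The total failure probability is below $10^{-4}$ when $h_0$ is large. ∎

## Appendix C: Proofs for the examples

**Proof of Corollary 5.1** (Additive error). Since $n$ products always suffice, for the upper bound we may assume $\Delta\ge1$. In Theorem 4.2 we have $S_1,S_2\le n$ and $s_r\le\sqrt{2\kappa}$. Take $r=\lceil C'n\sqrt\kappa/\Delta^2\rceil$, which is at least $C'\sqrt\kappa\log n$. For large $C'$, both error terms are at most $\Delta/2$.

For the lower bound, at least one product is needed because $L(I)-L(0)>2\Delta$. Apply Theorem 4.1 with $h=k=\lfloor n/6\rfloor$, $s=\sqrt\kappa\wedge h$ and $t=1/C_0$. A successful algorithm must have $q>h/8$ or $q\gtrsim ns/\Delta^2$. If $s=\sqrt\kappa$, this is the claim. If $s=h$, both alternatives give $q\gtrsim n$, since $\Delta^2\le n$. ∎

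**Proof of Corollary 5.2** (Relative error).

**Step 1: Upper bound.** The estimator is exact for $K=0$. Otherwise put $L=L(K)$ and $y=L/r$. For $j>r$ we have $\log(1+\lambda_j)\le y$. Since $x/\log(1+x)$ is increasing,

$$\lambda_j\le\frac{e^y-1}y\log(1+\lambda_j).$$

Summing gives $\tau_r\le e^y-1$. Hence $s_r^2\le(1+\kappa)\wedge e^y$, $S_1\lesssim L$ and $S_2\lesssim(y\wedge1)L$. It follows that

$$\frac{s_rS_2}{rL^2}\lesssim\frac1{r^2}\cdot\frac{\sqrt{1+\kappa}\wedge e^{y/2}}{\max\{1,y\}}\lesssim\frac{\sqrt\kappa}{r^2\log\kappa}.$$

For $r\ge\sqrt{1+\kappa}$, Theorem 4.2 thus bounds the relative error by

$$\frac{C\kappa^{1/4}}{r\sqrt{\log\kappa}}+Ce^{-cr/\sqrt\kappa}.$$

This is at most $\varepsilon$ for some $r$ of the claimed order.

**Step 2: Lower bound.** Suppose $q$ products suffice. Proposition D.1 gives $q\gtrsim\sqrt\kappa\log(1/\varepsilon)$. Choose

$$s=\sqrt\kappa,\qquad h=\lceil\max\{8q,s,h_0\}\rceil\lesssim q,\qquad k=\lfloor h\log(1+\kappa)\rfloor,\qquad t=1/C_0 .$$

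Assumption (Scales) holds because $1\le\log(1+\kappa)\le\sqrt\kappa$. Every $K\in\mathcal S(s,h,k)$ satisfies $\|tK\|\le\kappa$ and

$$L(tK)\le\int_0^{C_0s^2}\frac{\mathcal N_K(z)}{1+z}\,dz\lesssim h\log(1+\kappa)+k\lesssim k .$$

Theorem 4.1 therefore forces $\varepsilon k\gtrsim\sqrt{ks/q}$. Since $k\lesssim q\log\kappa$, we obtain $q^2\gtrsim\sqrt\kappa/(\varepsilon^2\log\kappa)$. ∎

**Proof of Corollary 5.3** (Polynomial decay). Constants in this proof depend on $\beta$.

**Step 1: Upper bound.** Run Algorithm 1 with $\kappa=\infty$ and $r\asymp q$. We have $\tau_r\lesssim(d/r)^\beta$.

If $r\le d$, then $s_r\lesssim(d/r)^{\beta/2}$ and $S_2\le S_1\le d+\sum_{j>d}\lambda_j\lesssim d$. The assumption on $q$ makes $r/s_r$ a large multiple of $\log d$. The bias term in Theorem 4.2 is then $O(1)$, and the other term is $O((d/r)^{(\beta+2)/4})$.

If $r>d$, then $s_r\lesssim1$ and $S_p\le2r\tau_r^p$. The error is at most $C\tau_r(1+re^{-cr})\lesssim(d/r)^\beta$. The two rates have the same order when $r\asymp d$, so we may replace $r$ by $q$.

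**Step 2: Lower bound.** For $q\le d$, take $h=8q$, $k=8d$ and $s=(d/q)^{\beta/2}$. The assumption on $q$ gives $h\ge\max\{s,h_0\}$, and $\beta\ge2$ gives $k\le sh$.

Let $K\in\mathcal S(s,h,k)$. For $1\le z\le C_0s^2$, both $h=8ds^{-2/\beta}$ and $k/\sqrt z$ are $O(dz^{-1/\beta})$. For $z<1$ we have $\mathcal N_K(z)\le48d$. Thus $\mathcal N_K(z)\lesssim dz^{-1/\beta}$ for all $z>0$, which means $\lambda_j\lesssim(d/j)^\beta$. So $tK\in\mathcal P(d,\beta)$ for a small constant $t$, and Theorem 4.1 gives an error of order

$$\sqrt{ks/q}\asymp(d/q)^{(\beta+2)/4}.$$

For $q>d$, take $s=1$, $h=k=8q$ and $t=C_0^{-1}(d/(48q))^\beta$. Again $tK\in\mathcal P(d,\beta)$ for all $K\in\mathcal S(s,h,k)$. Theorem 4.1 gives an error of order $t$. ∎

## Appendix D: Complementary results

The remaining term follows by the moment matching method of [CDL+24, DEM26]. We give a construction adapted to relative error.

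**Proposition D.1 (Degree lower bound).** *For $\kappa\ge2$ and $0<\varepsilon\le\varepsilon_0$, we have $Q_{\rm rel}(\kappa,\varepsilon)\gtrsim\sqrt\kappa\log(1/\varepsilon)$.*

**Proof.** Suppose $q$ products suffice. Comparing $K=0$ with $K=I$ shows that $q\ge1$.

**Step 1: Two spectra.** Put $D=4q+4$ and

$$x_i:=1+\frac{\kappa-1}2\Big(1-\cos\frac{\pi i}D\Big),\qquad0\le i\le D .$$

Let $a_0=a_D=1/2$ and $a_i=1$ otherwise. The weights $(-1)^ia_i$ at these nodes annihilate all polynomials of degree less than $D$.

Let $\nu_+$ and $\nu_-$ put mass $a_i/x_i$ at $x_i$ for even and odd $i$, respectively. Add positive atoms at zero so that their total masses agree. The two measures then have the same moments up to order $D$. Write $L_\pm:=\int\log(1+x)\,d\nu_\pm$.

**Step 2: Separation.** For $y\ge1$, define $\vartheta=\vartheta(y)>0$ by $\cosh\vartheta=1+2(1+y)/(\kappa-1)$. The function $\phi\mapsto(\cosh\vartheta-\cos\phi)^{-1}$ has Fourier coefficients $e^{-|l|\vartheta}/\sinh\vartheta$. Summing its Fourier series over the nodes gives

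$$V(y):=\sum_i\frac{a_i}{x_i+y}=\frac{2D\coth(D\vartheta)}{(\kappa-1)\sinh\vartheta},\qquad\sum_i\frac{(-1)^ia_i}{x_i+y}=\frac{V(y)}{\cosh(D\vartheta)} .$$

By (B.1),

$$L_++L_-=\int_1^\infty\frac{V(y)}y\,dy,\qquad L_+-L_-=\int_1^\infty\frac{V(y)}{y\cosh(D\vartheta(y))}\,dy .$$

The function $V$ is decreasing, and $V(y)\le V(2)\sqrt{3/(1+y)}$ for $y\ge2$. Hence $[1,2]$ carries a constant fraction of the first integral. Since $\vartheta(2)\le5/\sqrt\kappa$,

$$L_+-L_-\ge c\,e^{-5D/\sqrt\kappa}(L_++L_-). \tag{D.1}$$

**Step 3: Indistinguishability.** Let $K_\pm$ be Haar rotated matrices of a common size, in which each atom $x$ has multiplicity $N\nu_\pm(\{x\})+O(1)$. We let $N\to\infty$ with everything else fixed, so that $L(K_\pm)/N\to L_\pm$.

By rotation invariance, the law of the vectors in Proposition 3.1 is determined by the law of their Gram matrix. Its blocks are

$$\sum_xx^lW_x,\qquad0\le l\le2q+2,$$

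where the $W_x$ are independent $q\times q$ Wishart matrices whose degrees of freedom are the multiplicities.

A centered and normalized Wishart matrix of fixed size converges in total variation to a Gaussian orthogonal ensemble (GOE) matrix as its degrees of freedom grow [BDER16]. Thus $N^{-1/2}(W_x-N\nu_\pm(\{x\})I)$ converges in total variation to $\sqrt{\nu_\pm(\{x\})}$ times a GOE matrix. The centerings and limiting covariances of the Gram blocks involve only moments of $\nu_\pm$ up to order $D$, and these agree. The total variation distance between the two Gram laws therefore tends to zero. By Proposition 3.1, so does the distance between the output laws, uniformly over random seeds.

If $L_+-L_->\varepsilon(L_++L_-)$, the acceptable outputs for $K_+$ and $K_-$ are disjoint for large $N$. This contradicts success probability $2/3$ on both. Hence (D.1) gives $\varepsilon\ge ce^{-40q/\sqrt\kappa}$, which proves the claim for small $\varepsilon_0$. ∎

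## References

[BDER16] S. Bubeck, J. Ding, R. Eldan, M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms*, 2016.

[BHSW20] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[CDL+24] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 2024.

[CH23] T. Chen, E. Hallman. Krylov-aware stochastic trace estimation. *SIAM J. Matrix Anal. Appl.*, 2023.

[CK22] A. Cortinovis, D. Kressner. On randomized trace estimates for indefinite matrices with an application to determinants. *Found. Comput. Math.*, 2022.

[CT26] A. Cortinovis, D. Toni. Detecting when one probe vector is enough for preconditioned log-determinant approximation. arXiv:2601.05778, 2026.

[Dei99] P. Deift. *Orthogonal Polynomials and Random Matrices: A Riemann–Hilbert Approach*. Courant Lecture Notes, 1999.

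[DEM26] M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[DH78] R. L. Dykstra, J. E. Hewett. Positive dependence of the roots of a Wishart matrix. *Ann. Statist.*, 1978.

[GPB+18] J. Gardner, G. Pleiss, D. Bindel, K. Weinberger, A. G. Wilson. GPyTorch: Blackbox matrix-matrix Gaussian process inference with GPU acceleration. *NeurIPS*, 2018.

[HMS15] I. Han, D. Malioutov, J. Shin. Large-scale log-determinant computation through stochastic Chebyshev expansions. *ICML*, 2015.

[HMT11] N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[HT22] E. Hallman, D. Troester. A multilevel approach to stochastic trace estimation. *Linear Algebra Appl.*, 2022.

[Joh98] K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.*, 1998.

[KR80] S. Karlin, Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.*, 1980.

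[MMMW21] R. A. Meyer, C. Musco, C. Musco, D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. *SOSA*, 2021.

[NC01] D. K. Nagar, L. Cardeño. Matrix variate Kummer-gamma distribution. *Random Oper. Stoch. Equ.*, 2001.

[PK23] D. Persson, D. Kressner. Randomized low-rank approximation of monotone matrix functions. *SIAM J. Matrix Anal. Appl.*, 2023.

[SER18] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[Sha26] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

[SWCK05] J. Shawe-Taylor, C. Williams, N. Cristianini, J. Kandola. On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. *IEEE Trans. Inform. Theory*, 2005.

[UCS17] S. Ubaru, J. Chen, Y. Saad. Fast estimation of tr(f(A)) via stochastic Lanczos quadrature. *SIAM J. Matrix Anal. Appl.*, 2017.

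[WPH+22] J. Wenger, G. Pleiss, P. Hennig, J. Cunningham, J. Gardner. Preconditioning for scalable Gaussian process hyperparameter optimization. *ICML*, 2022.

[WZZ22] D. P. Woodruff, F. Zhang, Q. Zhang. Optimal query complexities for dynamic trace estimation. *NeurIPS*, 2022.
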